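\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\M{\mathcal{M}_d}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}

\title{On recovering a spherically symmetric distribution from the expected
number of facets of the sample convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the number $F_N$ of facets of the convex hull of $N$
i.i.d.\ points from a spherically symmetric distribution in $\R^d$, where
$d\geq 2$ is fixed and there is no atom at the origin. Zhao, Tong and Huang
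expressed $\E[F_N]$ through the radial distribution and deduced its asymptotic
value for three families of tails. We show that both steps can be reversed.
First, with no moment or smoothness assumption, the sequence $\E[F_N]$
determines such a distribution up to a dilation, and it does so continuously.
Second, we find all such distributions for which $\E[F_N]$ is regularly
varying, together with the asymptotic value. In particular, $\E[F_N]$ has a
finite limit if and only if the radial tail is regularly varying at infinity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $d\geq 2$, and let $\M$ be the class of spherically symmetric distributions
in $\R^d$ with no atom at the origin. Draw $X_1,\dots,X_N$ independently from
$\mu\in\M$, and let $F_N$ count the facets of their convex hull $\mathrm{H}_N$.
We ask how much of $\mu$ can be read from the numbers $\E[F_N]$.

The passage from $\mu$ to $\E[F_N]$ has a long history. After the work of
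R\'enyi and Sulanke \cite{renyi}, Carnal \cite{carnal} found an integration
formula for $\E[F_N]$ in the plane and evaluated it asymptotically for
polynomial, exponential and truncated tails. For $d>2$, Raynaud \cite{raynaud}
treated the Gaussian distribution and the uniform distribution in a ball, and
Dwyer \cite{dwyer} found the order of growth for the three families. Zhao, Tong
and Huang \cite[Theorem 1]{zhao} extended Carnal's formula to every dimension,
and used it to compute the constants for the three families.

These results go in one direction only. The formula is nonlinear in $\mu$, and
$F_N$ records no distances, so different radial distributions might conceivably
share all their expected facet numbers. The three tail conditions are known to
be sufficient for regular behaviour of $\E[F_N]$, but an irregular tail might
be averaged out by the formula. We settle both questions in the class $\M$.

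In Section \ref{sec:inv} we strengthen the integration formula to a one-to-one
correspondence. Two distributions in $\M$ whose expected facet numbers agree on
a set of sample sizes with $\sum 1/N=\infty$ differ by a dilation. We describe
the inverse map by an extremal property and prove that it is continuous. In
Section \ref{sec:three} we give a necessary and sufficient condition for
$\E[F_N]$ to be regularly varying. This turns each of the three asymptotic
theorems into an equivalence, provided that exponential tails are understood as
the Gumbel domain of attraction and truncated tails may have index zero. It
also gives the asymptotic value for a class of tails outside the three
families. Section \ref{sec:interp} applies the results to the probability that
a new point falls outside $\mathrm{H}_N$, for $d=2,3$. We know of no earlier
uniqueness or converse theorem of this kind, even in the plane. The dimension
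is fixed throughout, and we make no claim about $d\to\infty$.

The proofs, given in the appendices, rest on one observation. After Abel
inversion, the integration formula becomes a nonlinear equation for the
quantile function of one coordinate, and this equation obeys a maximum
principle.

Our notation follows \cite{zhao}. For $X=(X^{(1)},\dots,X^{(d)})$ with
distribution $\mu$, put
\[
 F(x)=P(|X|>x),\qquad G(x)=P(X^{(1)}>x),\qquad
 K(x)=P\Big(\sqrt{(X^{(1)})^2+(X^{(2)})^2}>x\Big).
\]
Let $H(x)=P(\dist>x)$, where $\dist$ is the distance between the origin and the
affine hull of $X_1,\dots,X_d$. Let $x^*=\sup\{x:F(x)>0\}\leq\infty$. A
\emph{dilate} of $\mu$ is the distribution of $cX$ for a constant $c>0$. A
positive function $h$ is \emph{regularly varying} with index $\rho$, at $0$ or
at $\infty$, if $h(\lambda x)/h(x)\to\lambda^\rho$ there for every $\lambda>0$.
For a sequence, $\lambda N$ is replaced by its integer part. \emph{Slowly
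varying} means $\rho=0$. We write $f\sim g$ when $f/g\to1$, and $f\asymp g$
when $f/g$ stays between two positive constants.

\section{Related work}

Apart from \cite{zhao}, the closest work is that of Hashorva \cite{hashorva}.
He extended Carnal's planar result for exponential tails to the whole Gumbel
domain of attraction, and gave bounds for $d>2$. He also observed that, for
$d=2$, regular variation of $\E[F_N]$ is equivalent to an asymptotic relation
between $H$ and $G$, and remarked that this relation is not easy to check for a
given $F$. Our Lemma \ref{lem:karamata} is the same reduction in dimension $d$.
The new step is to find all $F$ which satisfy the relation. Hashorva and Pakes
\cite{pakes} proved that multiplication by an independent beta variable
preserves the classical domains of attraction in both directions. Lemmas
\ref{lem:local} and \ref{lem:trunc} are versions of their result, proved here
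in the generality that we need.

Devroye \cite{devroye} constructed symmetric planar distributions for which
$\E[F_N]$ oscillates between bounded and almost linear values, so some
condition on the tail is unavoidable. For polynomial tails, limits of the hull
or of its face numbers are studied in \cite{davis,aldous,kmtt}. For beta
distributions all expected face numbers are known \cite{ktz,ks}. Recently Pafis
\cite{pafis} estimated expected face numbers without any symmetry, and
characterized a doubling property of the wet part by such estimates. His bounds
hold up to constant factors and do not identify the distribution.

Vitale \cite{vitale} showed that the set-valued expectations of $\mathrm{H}_N$
determine a distribution with finite mean. Those data are metric, while ours
are combinatorial. Deducing regular variation from the convergence of a ratio
of transforms is the subject of Mercerian theory \cite[Chapter 5]{bgt}. The
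classical theorems there concern linear transforms, whereas here $K$ and $K^d$
appear together.

\section{Inversion of the integration formula}\label{sec:inv}

For $\mu\in\M$ the sample is almost surely in general position. Conditioning on
the hyperplane through $d$ of the points gives the classical identity
\cite{raynaud}
\begin{equation}\label{eq:EF}
 \E[F_N]=\binom Nd\int_0^\infty\big[G(x)^{N-d}+(1-G(x))^{N-d}\big]\,|\d H(x)|,
 \qquad N\geq d+1.
\end{equation}
The two functions in it are given by
\begin{equation}\label{eq:GH}
 2G(x)=\frac2\pi\int_x^\infty\arccos\frac xy\,|\d K(y)|,\qquad
 H(x)=\frac2\pi\int_x^\infty\arccos\frac xy\,|\d K^d(y)|.
\end{equation}
The first formula is the projection from the plane to a line. The second is the
main theorem of \cite{zhao}; see also Lemma \ref{lem:H}.

The function $2G$ is a decreasing homeomorphism from $(0,x^*)$ onto $(0,1)$.
Let $Q$ be its inverse, and put $\phi=H\circ Q$. Then $\phi$ extends to a
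continuous distribution function on $[0,1]$, it is unchanged by dilations, and
\begin{equation}\label{eq:EFphi}
 \E[F_N]=\binom Nd\int_0^1\Big[\Big(\frac w2\Big)^{N-d}
 +\Big(1-\frac w2\Big)^{N-d}\Big]\,\d\phi(w).
\end{equation}
The function $Q$ determines $\mu$, since it determines all one-dimensional
projections. Recovering $\phi$ from \eqref{eq:EFphi} is a moment problem. The
difficulty lies in recovering $Q$ from $\phi$.

\begin{definition}
A continuous, strictly decreasing function $\tilde Q:(0,1)\to(0,\infty)$ is
\emph{admissible} for $\phi$ if, for every $u\in(0,1)$,
\begin{equation}\label{eq:adm}
 \Bigg(\int_0^u\frac{\d w}{\sqrt{1-\tilde Q^2(u)/\tilde Q^2(w)}}\Bigg)^{d}
 \leq\int_0^u\frac{\d\phi(w)}{\sqrt{1-\tilde Q^2(u)/\tilde Q^2(w)}}<\infty.
\end{equation}
\end{definition}

Our main theorem identifies $Q$ as the admissible function of slowest growth
at $0$.

\begin{theorem}\label{thm:main}
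Let $d\geq2$ and $\mu\in\M$. Let $\mathcal N$ be a set of integers larger than
$d$ with $\sum_{N\in\mathcal N}1/N=\infty$.
\begin{enumerate}
\item[(i)] The function $Q$ is admissible for $\phi$, with equality in
\eqref{eq:adm}. Every admissible $\tilde Q$ satisfies
\begin{equation}\label{eq:extremal}
 \frac{\tilde Q(u)}{Q(u)}\leq\liminf_{w\to0}\frac{\tilde Q(w)}{Q(w)}
 \qquad\text{for all }u\in(0,1).
\end{equation}
\item[(ii)] If $\tilde\mu\in\M$ and $\E_{\tilde\mu}[F_N]=\E_\mu[F_N]$ for all
$N\in\mathcal N$, then $\tilde\mu$ is a dilate of $\mu$.
\item[(iii)] Let $\mu_n\in\M$. Then $\E_{\mu_n}[F_N]\to\E_\mu[F_N]$ for every
$N\in\mathcal N$ if and only if suitable dilates of $\mu_n$ converge weakly to
$\mu$.
\end{enumerate}
\end{theorem}

When $x^*<\infty$, part (i) gives the inversion formula
\[
 Q(u)=x^*\max\{\tilde Q(u):\ \tilde Q\text{ admissible for }\phi,\
 \tilde Q\leq1\}.
\]
Symmetry cannot be dropped from (ii), since every atomless distribution on a
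circle has $F_N=N$. Nor can $\mathcal N$ be a finite set, say with $m$
elements. Indeed, the mixtures with positive weights of the uniform
distributions on $m+2$ fixed spheres about the origin form an open subset of
$\R^{m+1}$. No two of them are dilates, and no continuous map from this set to
$\R^m$ is injective. Theorem \ref{thm:main} is proved in Appendix
\ref{app:main}.

\section{Three distribution families}\label{sec:three}

We now suppose that only the asymptotic behaviour of $\E[F_N]$ is known. Define
$x_N$ by $G(x_N)=1/N$. For $k\geq0$ put
\begin{equation}\label{eq:g}
 M(k)=\frac2\pi\int_0^{\pi/2}\cos^k\vartheta\,\d\vartheta
 =\frac{\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2+1)},\qquad
 g(k)=\frac{2^dM(dk)}{M^d(k)}.
\end{equation}
Since $\log M$ is strictly convex, $g$ is strictly increasing. Moreover
$g(0)=2^d$, and $M(k)\sim\sqrt{2/(\pi k)}$ gives
\begin{equation}\label{eq:ginf}
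 g(k)\sim\frac{2^d}{\sqrt d}\Big(\frac{\pi k}2\Big)^{\frac{d-1}2}
 \quad\text{as }k\to\infty.
\end{equation}
The following notion covers polynomial and exponential tails at once.

\begin{definition}\label{def:local}
Let $T(x)=P(Y>x)$ for a positive random variable $Y$ with right endpoint $x^*$.
A function $k:(0,x^*)\to[0,\infty)$ is a \emph{local index} of $T$ if
\[
 T(y)\sim(y/x)^{-k(x)}\,T(x)
\]
whenever $x\to x^*$ from below and $(1+k(x))\log(y/x)$ stays bounded.
\end{definition}

\begin{theorem}\label{thm:slow}
Let $\mu\in\M$. The sequence $\E[F_N]$ is slowly varying if and only if $F$ has
a local index $k$. In that case $g(k(x))\sim\E[F_{\lfloor1/G(x)\rfloor}]$ as
$x\to x^*$. In particular,
\begin{equation}\label{eq:slow}
 \E[F_N]\sim g(k(x_N))\quad\text{as }N\to\infty.
\end{equation}
\end{theorem}

This theorem and the next three are proved in Appendix \ref{app:tails}.

\subsection{Distributions with polynomial tails}

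The tail is \emph{polynomial} with index $k\geq0$ if $x^*=\infty$ and $F$ is
regularly varying at infinity with index $-k$.

\begin{theorem}\label{thm:poly}
Let $\mu\in\M$. The sequence $\E[F_N]$ has a finite limit if and only if the
tail is polynomial. The index is then the unique $k\geq0$ with
$g(k)=\lim\E[F_N]$.
\end{theorem}

Sufficiency is \cite[Theorem 2]{zhao}, and is due to Carnal for $d=2$.
Necessity is the new part. For instance, $\E[F_N]\to2^d$ holds only for slowly
varying $F$.

\begin{example}
Let $k(x)=1+\sin\log\log x$ and $F(x)=\exp(-\int_e^xk(y)\,\d y/y)$ for
$x\geq e$. Then $k$ is a local index of $F$. By Theorem \ref{thm:slow},
$\E[F_N]$ is slowly varying, and its limit points fill the interval
$[g(0),g(2)]$. Thus \eqref{eq:slow} applies to distributions which belong to
none of the three families.
\end{example}

\subsection{Distributions with exponential tails}

We call the tail \emph{exponential} if $|X|$ is in the Gumbel domain of
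attraction. This means that, for some positive function $\alpha$,
\begin{equation}\label{eq:gumbel}
 \frac{F(x+t\alpha(x))}{F(x)}\to e^{-t}\quad\text{as }x\to x^*,
 \text{ for all }t\in\R.
\end{equation}
Here $x^*$ may be finite.

\begin{theorem}\label{thm:exp}
Let $\mu\in\M$. The sequence $\E[F_N]$ is slowly varying and tends to infinity
if and only if \eqref{eq:gumbel} holds for some $\alpha$. In that case
\[
 \E[F_N]\sim\frac{2^d}{\sqrt d}
 \Big(\frac{\pi x_N}{2\alpha(x_N)}\Big)^{\frac{d-1}2}.
\]
\end{theorem}

The asymptotic value was found in \cite[Theorem 3]{zhao} for $x^*=\infty$ under
Carnal's smoothness conditions, and in \cite{hashorva} for $d=2$. For the
standard Gaussian distribution, $\alpha(x)=1/x$ and $x_N^2\sim2\log N$, which
gives Raynaud's value $2^dd^{-1/2}(\pi\log N)^{(d-1)/2}$.

\subsection{Distributions with truncated tails}

The tail is \emph{truncated} with index $k\geq0$ if $x^*<\infty$ and
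$z\mapsto F(x^*-z)$ is regularly varying at $0$ with index $k$. The value $k=0$
includes the case in which $|X|$ has an atom at $x^*$.

\begin{theorem}\label{thm:trunc}
Let $\mu\in\M$. The sequence $\E[F_N]$ is regularly varying with an index
$\rho>0$ if and only if the tail is truncated. The indices are related by
$\rho=\frac{d-1}{2k+d-1}$. With $q=k+\frac d2-1$ we then have
\begin{equation}\label{eq:trunc}
 \E[F_N]\sim\frac{2^d\,\Gamma(d+1-\rho)}{d!}\,
 \frac{\Gamma(dq+1)\,\Gamma^d(q+\frac32)}{\Gamma(dq+\frac32)\,\Gamma^d(q+1)}
 \Big(\frac{\pi x^*}{2(x^*-x_N)}\Big)^{\frac{d-1}2}.
\end{equation}
\end{theorem}

For $F(1-z)\sim z^kL(1/z)$ with $k>0$ and $L$ slowly varying, sufficiency is
treated in \cite[Theorem 4]{zhao}. Formula \eqref{eq:trunc} agrees with the one
given there once $L(N)$ is replaced by $L(1/(1-x_N))$. The replacement makes no
difference when $L$ has a positive finite limit.

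A negative index is impossible because $F_N\geq d+1$. Theorems \ref{thm:slow}
and \ref{thm:trunc} therefore list all $\mu\in\M$ for which $\E[F_N]$ is
regularly varying. They also show that the facet numbers themselves single out
the three families.

\begin{corollary}
For $\mu\in\M$, the sequence $\E[F_N]$ is regularly varying and has a limit in
$(0,\infty]$ if and only if the tail is polynomial, exponential or truncated in
the sense defined above.
\end{corollary}

\section{Consequences for data interpolation}\label{sec:interp}

The quantity which motivates \cite{zhao} is
$p_{N,d}=P(X_{N+1}\notin\mathrm{H}_N)$, the probability that a new observation
cannot be interpolated from the sample. Let $V_N$ be the number of vertices of
$\mathrm{H}_N$. Efron's identity \cite{efron} states that
$(N+1)p_{N,d}=\E[V_{N+1}]$. Almost surely $F_N=V_N$ for $d=2$, and
$F_N=2V_N-4$ for $d=3$. Theorems \ref{thm:main}, \ref{thm:poly} and
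\ref{thm:trunc} thus give the following.

\begin{corollary}
Let $d\in\{2,3\}$ and $\mu\in\M$.
\begin{enumerate}
\item[(i)] For any $N_0$, the values $p_{N,d}$ with $N\geq N_0$ determine $\mu$
within $\M$ up to a dilation.
\item[(ii)] $Np_{N,d}$ has a finite limit if and only if the tail is
polynomial.
\item[(iii)] For $0\leq\beta<1$, the sequence $p_{N,d}$ is regularly varying
with index $-\beta$ if and only if the tail is truncated with index
$\frac{(d-1)\beta}{2(1-\beta)}$.
\end{enumerate}
\end{corollary}

For $d\geq4$ the number of vertices does not fix the number of facets, and we
do not prove the corresponding statements about $p_{N,d}$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need \eqref{eq:GH} for arbitrary radial distributions, atoms included, so we
begin with a short proof.

\begin{lemma}[Zhao, Tong and Huang]\label{lem:H}
The formula for $H$ in \eqref{eq:GH} holds for every $\mu\in\M$.
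\end{lemma}

\begin{proof}
Let $R_i$ be the length of the projection of $X_i$ on the first two
coordinates, and let $\vartheta$ be an independent uniform angle. We must show
that $\dist$ and $Y=|\cos\vartheta|\min_{i\leq d}R_i$ have the same
distribution. Fix a bounded continuous $h$. Let $D(r)$ be the value of
$\E[h(\dist)-h(Y)]$ when the $X_i$ are independent and uniform on the spheres
of radii $r_i$. The function $D$ is bounded and continuous on $(0,\infty)^d$,
and it suffices to show that $D=0$.

Take $X_i=s_i^{-1/2}Z_i$, where $s_i>0$ and the $Z_i$ are the rows of a
standard Gaussian $d\times d$ matrix $Z$. Put $s=\sum s_i$. Then
$1/\dist=|Z^{-1}(\sqrt{s_1},\dots,\sqrt{s_d})^\top|$, which by orthogonal
invariance is distributed as $\sqrt s\,|Z^{-1}e_1|$. Now $1/|Z^{-1}e_1|$ is the
distance from $Z_1$ to the span of the other rows. So $\dist$ is the modulus of
a centred normal variable with variance $1/s$. The same is true of $Y$, because
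$P(\min R_i>x)=e^{-sx^2/2}$. Hence
$\int D(r)\prod_ir_i^{d-1}e^{-s_ir_i^2/2}\,\d r=0$ for all $s_i>0$. Uniqueness
of the Laplace transform gives $D=0$.
\end{proof}

On a logarithmic scale the integrals \eqref{eq:GH} are convolutions. Appendix
\ref{app:tails} requires their rescaled versions, so we introduce a parameter
$\eps\in[0,1]$. For $s>0$ let
\[
 b_\eps(s)=\sqrt{\frac{\eps}{1-e^{-2\eps s}}}\quad(\eps>0),\qquad
 b_0(s)=\frac1{\sqrt{2s}},\qquad a_\eps(s)=\frac2\pi e^{-\eps s}b_\eps(s),
\]
and let $A_\eps f(t)=\int_0^\infty a_\eps(s)f(t+s)\,\d s$. Both kernels are
strictly decreasing in $s$. The kernel $a_\eps$ is continuous and decreasing in
$\eps$, and its total mass is $\eps^{-1/2}$. Furthermore,
\begin{equation}\label{eq:abel}
 \int_0^ra_\eps(s)\,b_\eps(r-s)\,\d s=1\qquad(r>0).
\end{equation}
This is Abel's identity $\int_x^y((v-x)(y-v))^{-1/2}\d v=\pi$, directly for
$\eps=0$, and after the substitution $v=e^{-2\eps s}$ for $\eps>0$.

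An \emph{$\eps$-profile} is a nonincreasing right-continuous function
$f:\R\to[0,\infty)$, not identically zero, such that $f(\infty)=0$ and
$A_\eps f$ is finite. To it we attach
\[
 U=A_\eps f,\qquad W=A_\eps(f^d)\leq f^{d-1}U,\qquad t^*=\sup\{t:f(t)>0\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:UW}
 U(t)=\int_t^\infty\!\!\int_{(y,\infty)}a_\eps(z-y)\,|\d f(z)|\,\d y,\qquad
 W(t)=\int_t^\infty\!\!\int_{(y,\infty)}a_\eps(z-y)\,|\d f^d(z)|\,\d y.
\end{equation}
Thus $U$ is a decreasing homeomorphism from $(-\infty,t^*)$ onto
$(0,U(-\infty))$. We denote its inverse by $\psi$, and we put
$\phi=W\circ\psi$ and $\phi(0)=0$.

Since $\int_0^ra_1(s)\,\d s=\frac2\pi\arccos e^{-r}$, formula \eqref{eq:GH}
says that the $1$-profile $f(t)=K(e^t)$ has
\begin{equation}\label{eq:dict}
 U(t)=2G(e^t),\qquad W(t)=H(e^t),\qquad\psi=\log Q.
\end{equation}
Its function $\phi$ is the one of Section \ref{sec:inv}. Here $a_1$ is a
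probability density, $f\leq1$, and $f$ is not almost everywhere constant on
$(t,\infty)$ when $t<t^*$. Jensen's inequality therefore shows that every
$\mu\in\M$ satisfies
\begin{equation}\label{eq:jensen}
 u^d<\phi(u)\leq u\qquad(0<u<1).
\end{equation}

\begin{lemma}\label{lem:profile}
Let $f$ be an $\eps$-profile, $t<t^*$ and $u=U(t)$. Put
$\beta(w)=b_\eps(\psi(w)-\psi(u))$ for $0<w<u$.
\begin{enumerate}
\item[(a)] We have $\int_0^u\beta(w)\,\d w=f(t)$ and
$\int_0^u\beta(w)\,\d\phi(w)=f^d(t)$.
\item[(b)] The measure $m_t(\d w)=d\cdot f^{d-1}(t)\,\d w-\d\phi(w)$ on $(0,u)$
is nonnegative and has full support. Its image under $\psi$ has the density
$y\mapsto\int_{(y,\infty)}a_\eps(z-y)\,\sigma_t(\d z)$ on $(t,\infty)$, for a
nonnegative measure $\sigma_t$.
\item[(c)] If $\tilde\beta\geq0$ and
$(\int_0^u\tilde\beta\,\d w)^d\leq\int_0^u\tilde\beta\,\d\phi<\infty$, then
$\int_0^u(\tilde\beta-\beta)\,\d m_t\leq0$.
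\end{enumerate}
\end{lemma}

\begin{proof}
The images of $\d w$ and $\d\phi$ under $\psi$ are $|\d U|$ and $|\d W|$. By
\eqref{eq:UW} and \eqref{eq:abel},
\[
 \int_0^u\beta\,\d w
 =\int_{(t,\infty)}\int_t^zb_\eps(y-t)\,a_\eps(z-y)\,\d y\,|\d f(z)|=f(t).
\]
The same computation with $f^d$ completes (a).

By \eqref{eq:UW}, the density in (b) is obtained with
$\sigma_t=d\cdot f^{d-1}(t)|\d f|-|\d f^d|$. For $t\leq y<y'$ we have
\[
 \sigma_t((y,y'])=d\int_{f(y')}^{f(y)}\big(f^{d-1}(t)-v^{d-1}\big)\,\d v\geq0.
\]
Letting $y'\to\infty$ shows that $\sigma_t((y,\infty))>0$ for $y<t^*$. So the
density is positive on $(t,t^*)$, which proves (b).

For (c), put $\kappa=\int_0^u\tilde\beta\,\d w$. By convexity of the $d$-th
power and by (a),
\[
 d\cdot f^{d-1}(t)\int_0^u(\tilde\beta-\beta)\,\d w\leq\kappa^d-f^d(t)
 \leq\int_0^u(\tilde\beta-\beta)\,\d\phi.\qedhere
\]
\end{proof}

The next estimate allows us to do without any assumption on the tail.

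\begin{lemma}\label{lem:hazard}
Let $f$ be a $1$-profile and $t<t^*$. Let $\nu_t$ be the image of $m_t$ under
$\psi$, multiplied by the weight $r(1-r)^{-3/2}$, where $r=e^{-2(y-t)}$. For
$t<\tau<t^*$, the number $\Lambda(\tau)=\nu_t((\tau,\infty))$ is positive and
finite, and
\[
 \Lambda(\tau+\delta)\leq e^{-\delta}\Lambda(\tau)\qquad(\delta>0).
\]
\end{lemma}

\begin{proof}
Positivity and finiteness follow from Lemma \ref{lem:profile}(b), as the weight
is positive and bounded on $(\tau,\infty)$. The density of $\nu_t$ is
\[
 n(y)=\omega(y)\,e^{-2y}\int_{(y,\infty)}a_1(z-y)\,\sigma_t(\d z),
 \qquad\omega(y)=e^{2t}(1-e^{-2(y-t)})^{-3/2},
\]
and $\omega$ is decreasing. For $z>\tau$,
\[
 \int_\tau^ze^{-2y}a_1(z-y)\,\d y=\frac2\pi e^{-2z}\sqrt{e^{2(z-\tau)}-1}
 \leq e^{-2\tau}a_1(z-\tau).
\]
Integrating against $\sigma_t$ gives $\Lambda(\tau)\leq n(\tau)$ for all
$\tau>t$. Since $n=-\Lambda'$ almost everywhere, $e^\tau\Lambda(\tau)$ is
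nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We use the profile \eqref{eq:dict}. Lemma \ref{lem:profile}(a) says that
$Q$ satisfies \eqref{eq:adm} with equality. Let $\tilde Q$ be admissible, and
define
\[
 S(y)=\frac{Q^2(U(y))}{\tilde Q^2(U(y))}=\frac{e^{2y}}{\tilde Q^2(U(y))},
 \qquad y<t^*.
\]
The function $S$ is positive and continuous, and $e^{-2y}S(y)$ is decreasing.
Inequality \eqref{eq:extremal} is equivalent to
\begin{equation}\label{eq:goal}
 S(t_0)\geq\limsup_{y\to t^*}S(y)\qquad\text{for every }t_0<t^*.
\end{equation}

We first show that, for $t<\tau<t^*$,
\begin{equation}\label{eq:super}
 S\geq S(t)\text{ on }[t,\tau]\quad\Longrightarrow\quad
 \int_{(\tau,t^*)}\big(S(y)-S(t)\big)\,\nu_t(\d y)\leq0.
\end{equation}
Write $u=U(t)$, $w=U(y)$ and $r=e^{-2(y-t)}$. Then $\beta(w)=(1-r)^{-1/2}$, and
the integrand of \eqref{eq:adm} is $\tilde\beta(w)=(1-rS(y)/S(t))^{-1/2}$. The
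function $v\mapsto(1-v)^{-1/2}$ is convex, so
\[
 \tilde\beta(w)-\beta(w)\geq\frac{r(1-r)^{-3/2}}{2S(t)}\,\big(S(y)-S(t)\big).
\]
The right side is nonnegative for $y\leq\tau$ and bounded for $y>\tau$. Hence
\eqref{eq:super} follows from Lemma \ref{lem:profile}(c).

Suppose that $t^*<\infty$. Then $S$ extends continuously to $t^*$. If
$S(t_0)<S(t^*)$, the minimum of $S$ on $[t_0,t^*]$ is attained at some $t<t^*$,
and $S>S(t)$ near $t^*$. The integral in \eqref{eq:super} is then positive, a
contradiction.

Suppose that $t^*=\infty$ and that $S(t_0)<B<\limsup S$ for some $B$. Since
$e^{-2y}S(y)$ is decreasing, $S\geq e^{-2\delta}S(y)$ on $[y-\delta,y]$. So
there are $\delta>0$ and points $y_n>t_0$ with $y_n\to\infty$ such that
$S\geq B$ on $[y_n,y_n+\delta]$. Let $s_n$ be the minimum of $S$ on
$[t_0,y_n]$. It is attained at some $t_n<y_n$, and
$s_n\to s:=\inf_{[t_0,\infty)}S\geq0$. Apply \eqref{eq:super} with $t=t_n$ and
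$\tau=y_n$. By Lemma \ref{lem:hazard}, the interval $(y_n,y_n+\delta]$ carries
at least the fraction $1-e^{-\delta}$ of the mass $\nu_{t_n}((y_n,\infty))$.
Dividing by this mass, we get
\[
 (B-S(t_0))(1-e^{-\delta})-(s_n-s)\leq0.
\]
This fails for large $n$, and \eqref{eq:goal} is proved.

(ii) Let $\chi$ be the sum of the images of $\d\phi$ under $w\mapsto w/2$ and
$w\mapsto1-w/2$. It is a measure of mass $2$ on $[0,1]$, and
$\phi(w)=\chi([0,w/2])$. By \eqref{eq:EFphi}, the numbers $\E[F_N]$ give its
moments of the orders $N-d$. By the M\"untz--Sz\'asz theorem
\cite[Theorem 15.26]{rudin}, the constants and the powers $z^{N-d}$,
$N\in\mathcal N$, span a dense subspace of $C[0,1]$. So $\mu$ and $\tilde\mu$
have the same $\phi$, and their functions $Q$ and $\tilde Q$ are both
admissible for it. Applying (i) to each of the two distributions gives
\[
 \frac{\tilde Q(u)}{Q(u)}\leq\liminf_{w\to0}\frac{\tilde Q(w)}{Q(w)}
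 \leq\limsup_{w\to0}\frac{\tilde Q(w)}{Q(w)}\leq\frac{\tilde Q(u')}{Q(u')}
\]
for all $u,u'\in(0,1)$. Thus $\tilde Q/Q$ is constant.

(iii) For fixed $N$, the facet number is bounded, is invariant under dilations,
and is locally constant at configurations in general position. This proves the
``if'' part.

Conversely, suppose that the expectations converge. By the density used in
(ii), $\chi_n\to\chi$ weakly. As $\phi$ is continuous, $\phi_n\to\phi$
uniformly. Dilate $\mu_n$ and $\mu$ so that $G_n(1)=G(1)=1/4$. Consider any
subsequence along which the radial distributions converge weakly on
$[0,\infty]$, say to the distribution of $R$. Let $\xi\in(0,1]$ be the length
of the planar projection of a uniform unit vector independent of $R$. Then
$K_n(e^t)\to f(t):=P(R\xi>e^t)$ for almost every $t$. Dominated convergence
gives
\[
 A_1(f^d)=\phi(A_1f),\qquad A_1f(0)=\tfrac12.
\]
Letting $t\to\pm\infty$, we see that $P(R=\infty)$ and $P(R>0)$ both solve
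$v^d=\phi(v)$. By \eqref{eq:jensen} they lie in $\{0,1\}$. Since
$P(R=\infty)\leq\frac12\leq P(R>0)$, we have $0<R<\infty$ almost surely. So the
subsequence converges to a member of $\M$ with the same $\phi$ and the same
value $G(1)$ as $\mu$. By (ii), this limit is $\mu$. Compactness of
$[0,\infty]$ completes the proof.
\end{proof}

\section{Proofs for the three distribution families}\label{app:tails}

\subsection{Reduction to the function $\phi$}

We use Karamata's Tauberian theorem \cite[Theorem 1.7.1$'$]{bgt} in the
following form. Let $Z\geq0$ be a random variable and $p\geq0$. Then $P(Z<z)$
is regularly varying at $0$ with index $p$ if and only if $\E[e^{-sZ}]$ is
regularly varying at $\infty$ with index $-p$. In that case
\begin{equation}\label{eq:kar}
 \E[e^{-sZ}]\sim\Gamma(p+1)\,P(Z<1/s).
\end{equation}

\begin{lemma}\label{lem:karamata}
The sequence $\E[F_N]$ is regularly varying with index $\rho$ if and only if
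$\phi$ is regularly varying at $0$ with index $p=d-\rho$. In that case
$1\leq p\leq d$ and
\begin{equation}\label{eq:reduce}
 \E[F_N]\sim\frac{\Gamma(p+1)}{d!}\,N^d\phi(2/N)
 =\frac{\Gamma(p+1)}{d!}\,\frac{H(x_N)}{G^d(x_N)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell(s)=\int_0^1(1-w/2)^s\,\d\phi(w)$. The first term in \eqref{eq:EFphi}
contributes $O(N^d2^{-N})$, while $\E[F_N]\geq d+1$. Hence
$\E[F_N]\sim N^d\ell(N-d)/d!$. Since $\ell$ is monotone, the sequence is
regularly varying with index $\rho$ if and only if $\ell$ is regularly varying
with index $\rho-d$. Now apply \eqref{eq:kar} to $Z=-\log(1-w/2)$, where $w$
has the distribution function $\phi$. The bounds on $p$ come from
\eqref{eq:jensen}.
\end{proof}

\subsection{Passing between $F$, $K$ and $G$}

Let $K_j(x)$ be the probability that $(X^{(1)},\dots,X^{(j)})$ has length
greater than $x$. Thus $K_1=2G$, $K_2=K$ and $K_d=F$. Let $\zeta_j$ be the
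square root of a beta variable with parameters $j/2$ and $1/2$. Put
$\B_jT(x)=\E[T(x/\zeta_j)]$ and $M_j(s)=\E[\zeta_j^s]$. By spherical symmetry
and \eqref{eq:GH},
\begin{equation}\label{eq:steps}
 K_j=\B_jK_{j+1}\quad(1\leq j<d),\qquad H=\B_1(K^d).
\end{equation}
We have $M_1=M$, and $\sqrt s\,M_j(s)$ has a positive finite limit as
$s\to\infty$. The density $h_j(s)$ of $-\log\zeta_j$ is a constant multiple of
$e^{-js}(1-e^{-2s})^{-1/2}$. In both lemmas below, $T$ is the tail function of
a positive random variable with right endpoint $x^*$.

\begin{lemma}\label{lem:local}
Let $T$ have the local index $k$. Say that $y$ is close to $x$ if $x\to x^*$
and $(1+k(x))\log(y/x)$ stays bounded.
\begin{enumerate}
\item[(a)] If $x^*<\infty$, then $k(x)\to\infty$. If $y$ is close to $x$, then
$1+k(y)\sim1+k(x)$.
\item[(b)] $\B_jT(x)\sim M_j(k(x))\,T(x)$, and $\B_jT$ has the local index $k$.
\item[(c)] If $T=K_j$ with $j\leq d-2$, then $K_{j+2}$ has the local index $k$.
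\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta=1/(1+k)$.

(a) If $y$ is close to $x$, then eventually $T(y)>0$, so $y<x^*$. The choice
$y=xe^{\eta(x)}$ proves the first claim. It follows that $y\to x^*$ whenever
$y$ is close to $x$, whether or not $x^*$ is finite. Let
$h=\min(\eta(x),\eta(y))$. The point $ye^h$ is close to both $x$ and $y$. So
$T(ye^h)/T(y)$ is asymptotic both to $e^{-hk(x)}$ and to $e^{-hk(y)}$. Hence
$h(k(x)-k(y))\to0$, which is the second claim.

(b) We compare
\[
 \B_jT(x)=\int_0^\infty h_j(s)T(xe^s)\,\d s\quad\text{with}\quad
 M_j(k(x))T(x)=\int_0^\infty h_j(s)e^{-k(x)s}T(x)\,\d s.
\]
The second integral is of order $\sqrt{\eta(x)}\,T(x)$. For fixed $J\geq1$, the
integrands are uniformly asymptotic on $(0,J\eta(x)]$. It remains to show that
the range $s>J\eta(x)$ contributes at most a small multiple of
$\sqrt{\eta(x)}\,T(x)$ to each integral when $J$ is large.

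For $s\geq\eta(x)$ we have $h_j(s)\leq C\eta(x)^{-1/2}e^{-s}$, where $C$
depends only on $j$. This bounds the contribution to the second integral by
$Ce^{-J}\sqrt{\eta(x)}\,T(x)$. For the first integral, let $z_0=x$ and
$z_{i+1}=z_ie^{\eta(z_i)}$. If $x$ is near enough to $x^*$, then (a) and
Definition \ref{def:local} give, for all $i$,
\[
 z_{i+1}<x^*,\qquad\eta(z_{i+1})\leq e^{1/4}\eta(z_i),\qquad
 \frac{T(z_{i+1})}{z_{i+1}}\leq e^{-3/4}\,\frac{T(z_i)}{z_i}.
\]
The last inequality forces $z_i\to x^*$. For $i\geq1$, the range
$z_i\leq xe^s\leq z_{i+1}$ contributes at most
\[
 C\eta(x)^{-1/2}\,\eta(z_i)\,\frac{x\,T(z_i)}{z_i}
 \leq Ce^{-i/2}\sqrt{\eta(x)}\,T(x).
\]
Also $\log(z_m/x)\leq me^{m/4}\eta(x)$. So for $J\geq me^{m/4}$ only the
indices $i\geq m$ occur, and the required bound follows.

Finally, if $y$ is close to $x$, then $M_j(k(y))\sim M_j(k(x))$ by (a). Hence
$k$ is a local index of $\B_jT$.

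(c) Dropping two coordinates multiplies the squared length by an independent
beta variable with parameters $j/2$ and $1$. Therefore
$K_j(x)=\int_0^\infty je^{-js}K_{j+2}(xe^s)\,\d s$. By monotonicity of
$K_{j+2}$, for $h>0$,
\[
 \frac{K_j(x)-e^{-jh}K_j(xe^h)}{1-e^{-jh}}\leq K_{j+2}(x)
 \leq\frac{K_j(xe^{-h})-e^{-jh}K_j(x)}{1-e^{-jh}}.
\]
Take $h=\delta/(j+k(x))$, let $x\to x^*$, and then let $\delta\to0$. This gives
$K_{j+2}(x)\sim(1+k(x)/j)K_j(x)$, and the claim follows from (a).
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $x^*<\infty$. The function $T(x^*e^{-z})$ is regularly varying at $z=0$ if
and only if $\B_jT(x^*e^{-z})$ is. Their indices are then $q$ and $q+\frac12$
for some $q\geq0$, and
\[
 \B_1T(x^*e^{-z})\sim\sqrt{\frac{2z}\pi}\,
 \frac{\Gamma(q+1)}{\Gamma(q+\frac32)}\,T(x^*e^{-z}).
\]
\end{lemma}

\begin{proof}
The two functions are $P(Z<z)$ and $P(Z-\log\zeta_j<z)$, for a variable
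$Z\geq0$ independent of $\zeta_j$. The Laplace transforms differ by the factor
$M_j(s)$. Apply \eqref{eq:kar} to both.
\end{proof}

\subsection{The limit equation}

To prove necessity we magnify $K$ near $x^*$ and classify the possible limits.
For $\eps\in[0,1]$ and $1\leq p\leq d$, let $\C(\eps,p)$ be the set of
nonincreasing right-continuous $f:\R\to[0,\infty)$ such that $A_\eps f$ is
finite and
\begin{equation}\label{eq:limit}
 A_\eps(f^d)=(A_\eps f)^p,\qquad A_\eps f(0)=1.
\end{equation}

\begin{lemma}\label{lem:compact}
Let $\eps_n\to\eps$ in $[0,1]$ and $1\leq p\leq d$. Let $f_n$ be
$\eps_n$-profiles with $U_n(0)=1$, $U_n(-\infty)\to\infty$, and
$\phi_n(w)\to w^p$ for every $w>0$. Then there is $f\in\C(\eps,p)$ such that,
along a subsequence, $f_n\to f$ at the continuity points of $f$ and
$U_n\to A_\eps f$ everywhere.
\end{lemma}

\begin{proof}
The kernel $a_{\eps_n}$ is decreasing, and
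$\int_0^ha_{\eps_n}\leq\int_0^ha_0\leq\sqrt h$. So H\"older's inequality gives
\[
 U_n(t)-U_n(t+h)\leq\int_0^ha_{\eps_n}(s)f_n(t+s)\,\d s
 \leq h^{\frac{d-1}{2d}}\,\phi_n(U_n(t))^{1/d}.
\]
For fixed $w\geq1$, choose $t=\psi_n(2w)$ and $t+h=\psi_n(w)$. Since
$(2w)^{p/d}\leq2w$, we obtain
\[
 \liminf_n\big(\psi_n(w)-\psi_n(2w)\big)\geq2^{-\frac{2d}{d-1}}\geq\tfrac1{16}.
\]
As $\psi_n(1)=0$, this gives $\limsup_n\psi_n(2^i)\leq-i/16$ for all $i\geq1$.
Hence $U_n(t)$ is bounded in $n$ for each $t$. So is $f_n(t)$, because
$f_n(t)\int_0^1a_1\leq U_n(t-1)$. Helly's theorem provides the subsequence and
the function $f$. By monotonicity, $\phi_n(w)\to w^p$ uniformly on bounded
sets.

If $\eps>0$, dominated convergence gives $U_n\to A_\eps f$ and
$W_n\to A_\eps(f^d)$. The identity $W_n=\phi_n(U_n)$ then yields
\eqref{eq:limit}.

If $\eps=0$, we must exclude a loss of mass at infinity. By Fatou's lemma,
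$A_0f$ is finite and $c:=1-A_0f(0)\geq0$. In particular $f(\infty)=0$, as $a_0$
is not integrable. For $J>|t|$ let
\[
 r_n(t,J)=\int_J^\infty a_{\eps_n}(y-t)f_n(y)\,\d y.
\]
Since $|(\log a_{\eps_n})'(s)|\leq\eps_n+1/(2s)$, we have
$r_n(t,J)=e^{v}r_n(0,J)$ for some $v$ with
$|v|\leq|t|\big(\eps_n+\frac1{2(J-|t|)}\big)$. Moreover
$r_n(0,J)\to1-\int_0^Ja_0f$. Letting $n\to\infty$ and then $J\to\infty$, we
find $U_n(t)\to A_0f(t)+c$. The part of $W_n(t)$ which comes from $y>J$ is at
most $f_n^{d-1}(J)U_n(t)$, so $W_n(t)\to A_0(f^d)(t)$. Therefore
$A_0(f^d)=(A_0f+c)^p$. The left side tends to $0$ as $t\to\infty$, and so
$c=0$.
\end{proof}

In the case $p=d$, the next proof uses an extremal increment in the manner of
the standard proof of the Choquet--Deny lemma \cite[Section XI.9]{feller}.

\begin{lemma}\label{lem:rigid}
In each of the following cases $\C(\eps,p)$ has at most one element $f$.
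\begin{enumerate}
\item[(a)] $p=d$ and $0\leq\eps\leq1$. Here $f(t)=ce^{-\theta t}$ and
$A_\eps f(t)=e^{-\theta t}$, with $c>0$ and $\theta\geq0$.
\item[(b)] $1\leq p<d$ and $\eps=0$. Here $f$ is a $0$-profile with
$\psi(w)=c(1-w^\gamma)$ for all $w>0$, where $c>0$ and
$\gamma=\frac{2(d-p)}{d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\eps=1$ and $p=d$, then \eqref{eq:limit} is the case of equality in
Jensen's inequality, so $f=1$. From now on let $\eps<1$, suppose that
$\C=\C(\eps,p)$ is not empty, and put $\gamma=0$ in case (a).

Every $f\in\C$ is an $\eps$-profile with $U(-\infty)=\infty$. For $\eps=0$ this
holds because $a_0$ is not integrable. For $0<\eps<1$, a finite limit $v$ of
$f$ at $\pm\infty$ satisfies $\eps^{-1/2}v^d=\eps^{-d/2}v^d$, so $v=0$. Hence
$f(\infty)=0$ and $f(-\infty)=\infty$. In both cases $\psi$ is defined on
$(0,\infty)$, with $\psi(1)=0$ and $\phi(w)=w^p$. By Lemma
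\ref{lem:profile}(a), $\psi$ determines $f$. We need three properties of $\C$.

\emph{Scaling.} For $f\in\C$ and $\lambda>0$, a change of variables shows that
$f^{[\lambda]}(t)=\lambda^{\gamma/2-1}f(\psi(\lambda)+\lambda^\gamma t)$ is in
$\C$, with
\[
 \psi^{[\lambda]}(w)=\lambda^{-\gamma}\big(\psi(\lambda w)-\psi(\lambda)\big).
\]

\emph{Compactness.} By Lemma \ref{lem:compact}, every sequence in $\C$ has a
subsequence along which $U_n\to U$ pointwise, where $U$ belongs to an element
of $\C$. Then also $\psi_n\to\psi$ pointwise. So for each $w$, the value
$\psi(w)$ attains a maximum and a minimum over $\C$.

\emph{Maximum principle.} Let $\Delta=\tilde\psi-\psi$ for two elements of
$\C$. If $\Delta\leq\Delta(u)$ on $(0,u)$, then $\Delta$ is constant on
$(0,u]$. Indeed, the function
$\tilde\beta(w)=b_\eps(\tilde\psi(w)-\tilde\psi(u))$ is then at least
$\beta(w)$. By Lemma \ref{lem:profile}(a) for $\tilde f$, it satisfies the
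hypothesis of Lemma \ref{lem:profile}(c) for $f$. Since $m_t$ has full support
and both functions are continuous, $\tilde\beta=\beta$. Exchanging the two
elements gives the same conclusion when $\Delta\geq\Delta(u)$ on $(0,u)$.

Let $\gamma>0$. Scaling and compactness give
$\psi(\lambda/2)-\psi(\lambda)\leq C\lambda^\gamma$, so $\psi(0+)<\infty$ for
every element of $\C$. Any difference $\Delta$ is therefore continuous on
$[0,u]$, for every $u$. By the maximum principle, its maximum and its minimum
there both equal $\Delta(0)$. Since $\Delta(1)=0$, we get $\Delta=0$.

Let $\gamma=0$, and fix $\lambda\in(0,1)$. Choose $\psi_+$ and $\psi_-$ which
maximize and minimize $\psi(\lambda)$ over $\C$. Then
\[
 \psi_+^{[\lambda]}(w)-\psi_+(w)=\psi_+^{[w]}(\lambda)-\psi_+(\lambda)\leq0,
\]
with equality at $w=1$. By the maximum principle,
$\psi_+(\lambda w)=\psi_+(w)+\psi_+(\lambda)$ for $w\leq1$. The same argument
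applies to $\psi_-$. So $\Delta=\psi_--\psi_+$ satisfies
$\Delta(\lambda w)=\Delta(w)+\Delta(\lambda)$ for $w\leq1$, where
$\Delta(\lambda)\leq0$. Its supremum over $(0,1]$ is therefore attained in
$[\lambda,1]$. By the maximum principle $\Delta$ is constant near $0$, and
hence $\Delta(\lambda)=0$. As $\lambda$ was arbitrary, all the functions $\psi$
agree on $(0,1]$. They agree on $(1,\infty)$ too, since
$\psi(w)=-\psi^{[w]}(1/w)$.

So $\C$ has a single element, and $f^{[\lambda]}=f$ for all $\lambda$. That is,
$\psi(\lambda w)=\psi(\lambda)+\lambda^\gamma\psi(w)$. If $\gamma>0$,
exchanging $\lambda$ and $w$ shows that $\psi(w)/(1-w^\gamma)$ is constant. If
$\gamma=0$, then $\psi(w)=-\theta^{-1}\log w$ with $\theta>0$, and the identity
$f(\psi(\lambda))=\lambda f(0)$ gives $f(t)=f(0)e^{-\theta t}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:slow}--\ref{thm:trunc}}

The magnification is chosen as follows. For $0<x<x^*$ put $u=2G(x)$ and
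\[
 \eps(x)=\Big(\frac{u^d}{\phi(u)}\Big)^{\frac2{d-1}}\in(0,1),\qquad
 f_x(t)=\frac{\sqrt{\eps(x)}}u\,K\big(xe^{\eps(x)t}\big).
\]
Since $a_\eps(s)=\sqrt\eps\,a_1(\eps s)$, it follows from \eqref{eq:dict} that
$f_x$ is an $\eps(x)$-profile with
\begin{equation}\label{eq:blow}
 U_x(t)=\frac{G(xe^{\eps(x)t})}{G(x)},\qquad
 \psi_x(w)=\frac{\log Q(uw)-\log Q(u)}{\eps(x)},\qquad
 \phi_x(w)=\frac{\phi(uw)}{\phi(u)}.
\end{equation}
Here $U_x(0)=1$ and $U_x(-\infty)=1/u$. If $\phi$ is regularly varying at $0$
with index $p$, then Lemma \ref{lem:compact} applies along any sequence
$x\to x^*$ on which $\eps(x)$ converges.

\begin{proof}[Proof of Theorem \ref{thm:slow}]
\emph{Sufficiency.} Let $F$ have the local index $k$. By \eqref{eq:steps} and
Lemma \ref{lem:local}(b), so do $K$ and $G$. The tail $K^d$ has the local index
$dk$. The same lemma gives $2G\sim M(k)K$ and $H\sim M(dk)K^d$. Hence
\begin{equation}\label{eq:ratio}
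 \frac{2^d\phi(u)}{u^d}=\frac{H(x)}{G^d(x)}\sim g(k(x)),\qquad u=2G(x)\to0.
\end{equation}
We check that this function of $u$ is slowly varying. Fix $\lambda>0$ and let
$y=Q(\lambda u)$. We need $g(k(y))\sim g(k(x))$. Passing to subsequences, we
may assume that $k(x)$ and $k(y)$ both tend to $0$, or that one of them is
bounded away from $0$. The first case is clear. In the second, suppose by
symmetry that $k(x)$ is bounded away from $0$. Then
$G(xe^{t/k(x)})/G(x)\to e^{-t}$ for every $t$. Since $G(y)/G(x)=\lambda$, the
point $y$ is close to $x$. Lemma \ref{lem:local}(a) and \eqref{eq:ginf} now
give $g(k(y))\sim g(k(x))$.

Thus $\phi$ is regularly varying with index $d$. Lemma \ref{lem:karamata} and
\eqref{eq:ratio} give the slow variation of $\E[F_N]$ and both asymptotic
formulas.

\emph{Necessity.} Let $\E[F_N]$ be slowly varying, so that $\phi$ is regularly
varying with index $d$. Define $k(x)$ by
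\begin{equation}\label{eq:kdef}
 g(k(x))=2^d\eps(x)^{-\frac{d-1}2}.
\end{equation}
By \eqref{eq:ginf}, $(1+k(x))\eps(x)\asymp1$. Take any sequence $x\to x^*$. By
Lemmas \ref{lem:compact} and \ref{lem:rigid}(a), it has a subsequence along
which $\eps(x)$ tends to some $\eps$ and
\begin{equation}\label{eq:conv}
 \frac{K(xe^{\eps(x)t})}{K(x)}\to e^{-\theta t},\qquad
 \frac{G(xe^{\eps(x)t})}{G(x)}\to e^{-\theta t}.
\end{equation}
By monotonicity the convergence is locally uniform in $t$. Substituting
$f(t)=ce^{-\theta t}$ in \eqref{eq:limit} gives
\[
 \int_0^\infty a_\eps(s)e^{-d\theta s}\,\d s
 =\Big(\int_0^\infty a_\eps(s)e^{-\theta s}\,\d s\Big)^d<\infty.
\]
If $\eps>0$, this reads $g(\theta/\eps)=2^d\eps^{-(d-1)/2}$, so
$k(x)\to\theta/\eps$. If $\eps=0$, it reads $\theta=\frac2\pi d^{1/(d-1)}$,
which is the limit of $k(x)\eps(x)$ by \eqref{eq:kdef} and \eqref{eq:ginf}. In
both cases $k(x)\eps(x)\to\theta$.

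As the original sequence was arbitrary, \eqref{eq:conv} shows that $k$ is a
local index of both $K_1$ and $K_2$. Start from the one whose subscript has the
parity of $d$, and apply Lemma \ref{lem:local}(c) repeatedly. It follows that
$k$ is a local index of $K_d=F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
If $\E[F_N]$ has a finite limit, this limit is positive and the sequence is
slowly varying. By Theorem \ref{thm:slow}, $F$ has a local index with
$g(k(x))\to\lim\E[F_N]$. So $k(x)$ tends to a finite number $k$. By Lemma
\ref{lem:local}(a) we have $x^*=\infty$, and Definition \ref{def:local} gives
$F(\lambda x)/F(x)\to\lambda^{-k}$. Conversely, a polynomial tail with index
$k$ has the constant local index $k$, so $\E[F_N]\to g(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
By Theorem \ref{thm:slow}, $\E[F_N]$ is slowly varying and tends to infinity if
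and only if $F$ has a local index $k(x)\to\infty$. Such an index gives
\eqref{eq:gumbel} with $\alpha(x)=x/k(x)$.

Conversely, \eqref{eq:gumbel} implies $\alpha(x)/x\to0$. Otherwise
$\alpha(x)\geq cx$ along a sequence, for some $c>0$, and $1/F(x)$ would tend to
$e^{-t}$ along it for every $t<-1/c$. By monotonicity, \eqref{eq:gumbel} holds
locally uniformly in $t$. So $k(x)=x/\alpha(x)$ is a local index which tends to
infinity. The asymptotic value follows from \eqref{eq:slow} and
\eqref{eq:ginf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
\emph{Sufficiency.} Let the tail be truncated with index $k$. Write
$x=x^*e^{-z}$, so that $z\sim(x^*-x)/x^*$. By \eqref{eq:steps} and Lemma
\ref{lem:trunc}, the functions $K$, $G$ and $H$ are regularly varying in $z$,
with the indices $q$, $q+\frac12$ and $dq+\frac12$. So $\phi$ is regularly
varying with index
\[
 p=\frac{dq+\frac12}{q+\frac12}=d-\frac{d-1}{2k+d-1}.
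\]
Lemma \ref{lem:trunc} also gives
\[
 \frac{H(x)}{G^d(x)}\sim2^d\,
 \frac{\Gamma(dq+1)\,\Gamma^d(q+\frac32)}{\Gamma(dq+\frac32)\,\Gamma^d(q+1)}
 \Big(\frac\pi{2z}\Big)^{\frac{d-1}2}.
\]
Now Lemma \ref{lem:karamata} yields the regular variation of $\E[F_N]$ and
\eqref{eq:trunc}.

\emph{Necessity.} Let $\E[F_N]$ be regularly varying with index $\rho>0$. Then
$\phi$ is regularly varying with index $p=d-\rho\in[1,d)$. So
$\eps_*(u):=\eps(Q(u))$ is regularly varying at $0$ with index
$\gamma=2\rho/(d-1)>0$, and it tends to $0$. By \eqref{eq:blow} and Lemmas
\ref{lem:compact} and \ref{lem:rigid}(b), there is $c>0$ such that
\[
 \log Q(u/2)-\log Q(u)\sim c(1-2^{-\gamma})\,\eps_*(u)\quad\text{as }u\to0.
\]
Sum this relation over the points $2^{-i}u$, $i\geq0$, and use
$\eps_*(u/2)/\eps_*(u)\to2^{-\gamma}$. We find that $x^*<\infty$ and
$\log(x^*/Q(u))\sim c\,\eps_*(u)$. The inverse of $u\mapsto\log(x^*/Q(u))$ is
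$z\mapsto2G(x^*e^{-z})$, which is therefore regularly varying at $0$ with index
$1/\gamma$. Applying Lemma \ref{lem:trunc} for $j=1,\dots,d-1$ shows that
$F(x^*e^{-z})$ is regularly varying with index
$k=\frac1\gamma-\frac{d-1}2\geq0$. So the tail is truncated, and
$\rho=\frac{d-1}{2k+d-1}$.
\end{proof}

\end{document}
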